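# Connectivity-Constrained Realization: A Linear-Algebra Proof of the Genericity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Li recently showed that a connectivity pattern realizes either nearly all controllers of a given form or very few, and that symbolic Gröbner bases decide which. Their proof follows Buchberger's algorithm operation by operation and then applies the Nullstellensatz. We give a short, self-contained proof that uses neither: the equations are solved by commuting matrices, and a common eigenvector turns these matrices into a numerical solution. The proof covers complex realizations of any polynomial family of systems that is minimal for at least one parameter value. This includes the modal family of Du and Li when there are no more outputs than inputs. With more outputs than inputs, that family is never minimal. In that case the criterion still decides realizability by similarity, but it can fail for transfer functions; it holds again for the transposed modal form.

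## I. Introduction

A neural circuit that implements a feedback controller must do so with the connections that it has. Which controllers can a fixed wiring diagram implement? Du and Li [1], extending [2], studied this question for linear systems with an arbitrary pattern of prescribed zeros. They encoded the search for a suitable change of state coordinates as a system of polynomial equations, one system for each ordering of the states. Their main result [1, Theorem 3] says that a pattern realizes nearly all controllers exactly when one of these systems has a reduced Gröbner basis other than $\{1\}$, the controller parameters being treated as symbols. Otherwise, the realizable controllers lie in a hypersurface [1, Corollary 3].

The difficult step is to pass from equations that are consistent with symbolic parameters to equations that are solvable for nearly all numerical parameters. In [1], this is done by inspecting each operation in the computation of the Gröbner basis, excluding the parameters at which it breaks down, and applying the Nullstellensatz to the remaining ones. The step is also a special case of Chevalley's theorem on constructible sets, but quoting that theorem only moves the work elsewhere. Its proofs use extension of homomorphisms [3, Proposition 5.23], or generic freeness, Gröbner bases, resultants, Noether normalization or projective closures; see the survey in [4]. The Nullstellensatz itself has very short proofs [5], but it does not supply one exceptional hypersurface for all parameters.

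We prove this step directly, in three short paragraphs (Lemma 4). The ingredients are known. Making an ideal zero-dimensional by inverting a maximal independent set of variables is standard in computer algebra [6], [7]. So is reading zeros from eigenvectors of multiplication matrices, whose history is given in [8]. Obtaining a zero by specializing a generic one goes back to van der Waerden [9] (see [10]). The closest argument we know is Aizenbud's short proof of the Nullstellensatz [11], which starts from a solution in an extension field and specializes it. Our contribution is to combine these ideas so that the parameters are carried along and no such field has to be found. The resulting proof needs no prime or maximal ideals, no algebraic or integral extensions, and no elimination algorithm.

*Contributions:*

1. We prove the criterion and the dichotomy of [1] for complex realizations, using linear algebra and clearing of denominators (Theorem 2). The proof applies to every polynomial family that is minimal at one parameter value. For realizability by similarity, it needs no minimality at all.
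2. We show that the modal family of [1] meets the minimality assumption exactly when there are no more outputs than inputs. In the other case, we give a counterexample to the transfer-function statement and a corrected version (Corollary 1 and Section V-D).

Section II fixes the terminology. Section III reproves the reduction to polynomial equations, so that nothing is borrowed from [1]. Section IV contains the key lemma, and Section V deduces the main theorem. Examples and conclusions follow in Sections VI and VII.

**Notation:** $\Bbbk$ is $\mathbb R$ or $\mathbb C$. The matrix $\delta_{ij}$ has a single nonzero entry, a $1$ in position $(i,j)$. For a list of variables $u$, we write $\mathbb C[u]$ for the polynomials and $\mathbb C(u)$ for the rational functions. The zero set of a polynomial $w$ is $\mathbf V(w)$. A tilde marks a numerical value of a variable.

## II. Problem setup

A system $\Sigma=(A,B,C)$ with $N$ states, $q$ inputs and $m$ outputs **realizes** the transfer function
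$$\mathbf K=C(sI-A)^{-1}B .$$
The feedthrough term is the same in every realization, so it is omitted, as in [1]. For invertible $T$, the **similar** system
$$T\cdot\Sigma=(TAT^{-1},\,TB,\,CT^{-1})$$
realizes the same $\mathbf K$. We call $\Sigma$ **minimal** if both
$$O=\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{N-1}\end{bmatrix},\qquad \Gamma=\begin{bmatrix}B&AB&\cdots&A^{N-1}B\end{bmatrix}$$
have rank $N$. This is the usual test for having the fewest possible states [12].

**Definition 1.** A **support** $\mathcal S=(\mathcal A,\mathcal B,\mathcal C)$ is a triple of $0$–$1$ matrices with the sizes of $A,B,C$. Its zero entries are the **forbidden** positions. A system **satisfies** $\mathcal S$ if it vanishes at every forbidden position. A transfer function is **realizable on** $\mathcal S$ if it is realized by a complex system satisfying $\mathcal S$.

**Problem 1.** Given a support $\mathcal S$ and a parameterized family of controllers, determine whether nearly all of them are realizable on $\mathcal S$.

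## III. Reduction of sparse realization to polynomial equations

The two lemmas of this section are textbook facts; the first is due to Kalman [12]. We include their proofs for completeness.

**Lemma 1.** Let $\Sigma$ and $\Sigma'$ be systems over $\Bbbk$ with $N$ states and the same transfer function. If $\Sigma$ is minimal, then $\Sigma'=T\cdot\Sigma$ for some $T\in GL_N(\Bbbk)$.

*Proof.* Expanding at $s=\infty$ gives $CA^jB=C'A'^jB'$ for all $j\ge0$. Hence
$$O\Gamma=O'\Gamma',\qquad OA\Gamma=O'A'\Gamma'.$$
Since $O\Gamma$ has rank $N$, so does $O'$, and both $O$ and $O'$ have the column space of $O\Gamma$. Thus $O=O'T$ with $T$ invertible. Cancelling $O'$ in the first identity gives $\Gamma'=T\Gamma$. Cancelling $O'$ and $\Gamma$ in the second then gives $TA=A'T$. The first blocks of $O=O'T$ and $\Gamma'=T\Gamma$ give $C=C'T$ and $B'=TB$. ∎

Put $k=N(N-1)$. List the off-diagonal positions $(i_1,j_1),\dots,(i_k,j_k)$ column by column, each column from top to bottom, and define
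$$E(x)=(I+x_k\delta_{i_kj_k})\cdots(I+x_1\delta_{i_1j_1}).$$
This is the matrix $T_a(x)$ of [1]. It has determinant $1$, so its inverse is also polynomial in $x=(x_1,\dots,x_k)$.

**Lemma 2.** Every $T\in GL_N(\Bbbk)$ equals $\Delta E(\tilde x)P$ for some invertible diagonal $\Delta$, some $\tilde x\in\Bbbk^k$ and some permutation matrix $P$.

*Proof.* Choose $P$ so that all leading principal minors of $PT^{-1}$ are nonzero. To do so, find a nonzero cofactor in the last column, move its row to the bottom, and repeat on the remaining block.

Now clear the off-diagonal entries of $PT^{-1}$ in the listed order, using multiples of row $j$ in column $j$. When column $j$ is reached, only multiples of earlier rows have been added, so the leading $j\times j$ minor is unchanged. The earlier columns are already cleared, so the $(j,j)$ entry is nonzero, and adding multiples of row $j$ does not disturb them. At the end, $E(\tilde x)PT^{-1}$ is an invertible diagonal matrix, which we call $\Delta^{-1}$. ∎

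For each permutation matrix $P$, define the finite set of polynomials
$$H_P=\{\text{entries of }(E(x)P)\cdot\Sigma\text{ at the forbidden positions of }\mathcal S\}. \tag{1}$$
Part 2) of the next statement is [1, Theorem 1].

**Theorem 1.** Let $\Sigma$ be a system over $\Bbbk$, and let $\mathcal S$ be a support of the same dimensions.

1. Some $T\cdot\Sigma$ with $T\in GL_N(\Bbbk)$ satisfies $\mathcal S$ if and only if some $H_P$ has a common zero in $\Bbbk^k$.
2. If $\Sigma$ is minimal, these conditions hold if and only if its transfer function has a realization over $\Bbbk$ satisfying $\mathcal S$.

*Proof.* A diagonal similarity does not change which entries vanish, so 1) follows from Lemma 2. Part 2) follows from Lemma 1. ∎

## IV. Solving polynomial equations with parameters

In this section, $a=(a_1,\dots,a_\nu)$ are parameters, $H\subset\mathbb C[a,x]$ is any finite set, and $J$ is the ideal that $H$ generates in $\mathbb C[a,x]$.

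### A. Removing the Gröbner basis

Let $G$ be the reduced Gröbner basis, for any monomial order, of the ideal generated by $H$ in $\mathbb C(a)[x]$. We need only its definition [13, Chapter 2].

**Lemma 3.**

1. Split the variables $(a,x)$ into two lists $u$ and $y$. Then $H$ generates the unit ideal of $\mathbb C(u)[y]$ if and only if $J\cap\mathbb C[u]\ne\{0\}$.
2. $G=\{1\}$ if and only if $J\cap\mathbb C[a]\neq\{0\}$.

*Proof.* For 1), clearing denominators in $1=\sum_{h\in H}f_hh$ gives a nonzero element of $J\cap\mathbb C[u]$. Conversely, any such element is invertible in $\mathbb C(u)$.

For 2), if an ideal contains $1$, then some member of its reduced basis has leading monomial $1$. That member is $1$, and reducedness excludes all others. So $G=\{1\}$ exactly when $H$ generates the unit ideal of $\mathbb C(a)[x]$. Now apply 1) with $u=a$. ∎

### B. Computing solutions from a common eigenvector

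We use two elementary facts. First, a nonzero complex polynomial is nonzero at some point. Second, finitely many commuting complex matrices have a common eigenvector: an eigenspace of the first is invariant under the others, so one can restrict to it and repeat.

**Lemma 4.** If $J\cap\mathbb C[a]=\{0\}$, then there is a nonzero $w\in\mathbb C[a]$ with the following property: whenever $w(\tilde a)\neq0$, the polynomials $h(\tilde a,x)$, $h\in H$, have a common complex zero.

*Proof.* Choose a maximal subset $t$ of the variables $x$, possibly empty, such that $J\cap\mathbb C[a,t]=\{0\}$. Call the remaining variables $y=(y_1,\dots,y_r)$, and put
$$F=\mathbb C(a,t),\qquad W=F[y]/\langle H\rangle .$$
By Lemma 3, $W\neq0$. By maximality, $J$ contains for each $j$ a nonzero polynomial in $a,t,y_j$, necessarily of some degree $e_j\ge1$ in $y_j$. So the monomials $y^\alpha$ with all $\alpha_j<e_j$ span $W$, and $W$ has finite dimension over $F$.

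Fix a basis of $W$, and let $Y_j$ be the matrix of multiplication by $y_j$. Multiplication is commutative, and each $h\in H$ is zero in $W$. Therefore
$$Y_iY_j=Y_jY_i,\qquad h(a,t,Y_1,\dots,Y_r)=0\quad(h\in H). \tag{2}$$
Let $d\in\mathbb C[a,t]$ be a common denominator of the entries of all the $Y_j$. Let $w\in\mathbb C[a]$ be any nonzero coefficient of $d$, viewed as a polynomial in $t$.

Suppose $w(\tilde a)\ne0$. Then $d(\tilde a,t)$ is not the zero polynomial, so we can pick $\tilde t$ with $d(\tilde a,\tilde t)\neq0$. Evaluating (2) at $(\tilde a,\tilde t)$ gives commuting complex matrices $\tilde Y_j$ with $h(\tilde a,\tilde t,\tilde Y)=0$. Take a common eigenvector $v\ne0$, say $\tilde Y_jv=\tilde y_jv$. For every $h\in H$,
$$h(\tilde a,\tilde t,\tilde y)\,v=h(\tilde a,\tilde t,\tilde Y)\,v=0 .$$
So $(\tilde t,\tilde y)$ is a common zero. ∎

**Remark:** The proof never checks that an ideal remains proper after numbers are substituted. It substitutes only into the identities (2), and substitution cannot change the size of a matrix. This is why no algorithm has to be followed. The Nullstellensatz is not used either; its weak form is the case of Lemma 4 with no parameters.

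## V. Realizable sets of a given support

### A. Generic and thin sets

**Definition 2.** A subset of $\mathbb C^\nu$ is **thin** if it lies in $\mathbf V(w)$ for some nonzero $w\in\mathbb C[a]$. It is **generic** if its complement is thin.

This notion of genericity agrees with that of [1], since the variety of a nonzero ideal lies in the zero set of any nonzero member. Multiplying polynomials shows that a finite union of thin sets is thin. Since $\mathbb C^\nu$ is not thin, no set is both thin and generic.

### B. Controller parameterization

A **polynomial family** is a system $\Sigma(a)$ whose entries lie in $\mathbb C[a]$. We write $\mathbf K(a)$ for its transfer function.

**Assumption 1.** $\Sigma(a)$ is minimal for at least one value of $a$.

Under this assumption, some $N\times N$ minor of $O(a)$ and some $N\times N$ minor of $\Gamma(a)$ are nonzero polynomials. Let $g$ be their product. Then $\Sigma(\tilde a)$ is minimal outside the thin set $\mathbf V(g)$.

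The family used in [1] is the **modal family**
$$A=\operatorname{diag}(p_1I_m,\dots,p_nI_m),\quad B=\begin{bmatrix}\Phi_1\\ \vdots\\ \Phi_n\end{bmatrix},\quad C=\begin{bmatrix}I_m&\cdots&I_m\end{bmatrix}. \tag{3}$$
Here $a$ collects the poles $p_i$ and the entries of the $m\times q$ matrices $\Phi_i$. Thus $N=nm$ and $\mathbf K(a)=\sum_i\Phi_i/(s-p_i)$.

**Lemma 5.** The family (3) satisfies Assumption 1 if and only if $m\le q$.

*Proof.* If $m\le q$, take distinct poles and $\Phi_i=[\,I_m\ \ 0\,]$. Let $Z=(p_j^{\,i-1})_{i,j=1}^n$, an invertible Vandermonde matrix. Then $O$ has the submatrix $Z\otimes I_m$, and $\Gamma$ has the submatrix $Z^\top\otimes I_m$. If $m>q$, the first $m$ rows of $\Gamma$ are $[\,\Phi_1\ \ p_1\Phi_1\ \cdots\,]$. They have rank at most $q$, so they are dependent. ∎

### C. Generically realizing supports

**Definition 3.** For a polynomial family and a support of the same dimensions, put
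$$\begin{aligned}
\mathcal R(\mathcal S)&=\{\tilde a\mid \mathbf K(\tilde a)\text{ is realizable on }\mathcal S\},\\
\mathcal R_{\rm sim}(\mathcal S)&=\{\tilde a\mid T\cdot\Sigma(\tilde a)\text{ satisfies }\mathcal S\text{ for some }T\in GL_N(\mathbb C)\}.
\end{aligned}$$
The support is **generically realizing** if $\mathcal R(\mathcal S)$ is generic.

Applying (1) to $\Sigma(a)$ gives sets $H_P\subset\mathbb C[a,x]$. Let $J_P$ and $G_P$ be the corresponding ideal and reduced Gröbner basis from Section IV. For the modal family, $G_P$ is the basis $G_{\mathcal S,a,T_p}$ of [1]. We can now state the main result.

**Theorem 2.** Let $\Sigma(a)$ be a polynomial family, and let $\mathcal S$ be a support of the same dimensions.

1. $\mathcal R_{\rm sim}(\mathcal S)$ is generic if and only if $G_P\ne\{1\}$ for some permutation matrix $P$. Otherwise it is thin.
2. Under Assumption 1, $\mathcal S$ is generically realizing if and only if $G_P\neq\{1\}$ for some $P$. Otherwise $\mathcal R(\mathcal S)$ is thin.

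*Proof.* Let $\mathcal R_P$ be the set of $\tilde a$ for which $H_P$ has a common zero in $x$. By Theorem 1,
$$\mathcal R_{\rm sim}(\mathcal S)=\bigcup_P\mathcal R_P .$$

*Sufficiency.* If $G_P\ne\{1\}$, then $J_P\cap\mathbb C[a]=\{0\}$ by Lemma 3. By Lemma 4, $\mathcal R_P$ is generic, and hence so is the union.

*Necessity.* If every $G_P$ is $\{1\}$, then by Lemma 3 each $J_P$ contains a nonzero $w_P\in\mathbb C[a]$. This polynomial vanishes on $\mathcal R_P$. So the union is thin, and therefore not generic. This proves 1).

Under Assumption 1, Lemma 1 gives
$$\mathcal R_{\rm sim}(\mathcal S)\subseteq\mathcal R(\mathcal S)\subseteq\mathcal R_{\rm sim}(\mathcal S)\cup\mathbf V(g).$$
The two realizable sets thus differ by a thin set, and 2) follows. ∎

**Remark:** In [1], only minimal realizations are considered. Under Assumption 1, this convention removes from $\mathcal R(\mathcal S)$ only points of $\mathbf V(g)$, so part 2) is unaffected.

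For $m>q$, we replace (3) by the **transposed modal family**
$$A=\operatorname{diag}(p_1I_q,\dots,p_nI_q),\quad B=\begin{bmatrix}I_q\\ \vdots\\ I_q\end{bmatrix},\quad C=\begin{bmatrix}\Phi_1&\cdots&\Phi_n\end{bmatrix}, \tag{4}$$
which has the same parameters and the same transfer function.

**Corollary 1.** Let $\mathbf K(a)=\sum_{i=1}^n\Phi_i/(s-p_i)$, and let $\mathcal S$ have $n\min(m,q)$ states. Form $G_P$ from (3) if $m\le q$, and from (4) if $m>q$. Then $\mathcal S$ is generically realizing if and only if some $G_P\ne\{1\}$. If it is not generically realizing, then $\mathcal R(\mathcal S)\subseteq\mathbf V(w)$ for some nonzero $w\in\mathbb C[a]$.

*Proof.* Family (4) is the transpose of the modal family of $\mathbf K(a)^\top$, and transposition preserves minimality. So Lemma 5 gives Assumption 1 in both cases, and Theorem 2 applies. ∎

### D. More outputs than inputs

For $m\le q$, Corollary 1 is exactly Theorem 3 and Corollary 3 of [1]. For $m>q$, [1] still uses (3). Its proof treats (3) as generically minimal and identifies $\mathcal R(\mathcal S)$ with $\bigcup_P\mathcal R_P$. The conclusion about this union is true for all $m$ and $q$, and is part 1) of Theorem 2. The conclusion about transfer functions, however, can fail.

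Take $n=1$, $m=2$ and $q=1$, so that (3) is $(p_1I_2,\Phi_1,I_2)$. Let $\mathcal S$ forbid only the second column of $C$. Every $\mathbf K(\tilde a)$ is realized on $\mathcal S$ by
$$A=p_1I_2,\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}\Phi_1&0\end{bmatrix}.$$
Yet $H_P$ consists of the second column of $(E(x)P)^{-1}$, a matrix of determinant $\pm1$. Expanding along that column gives $1\in J_P$, so every $G_P$ is $\{1\}$.

Admitting only minimal realizations does not help. No two-state support then realizes any of these controllers, while the support with no forbidden positions has $G_P=\emptyset\ne\{1\}$. So for $m>q$ the statement needs a correction, such as the use of (4).

## VI. Examples

All examples have two states, one input and one output, and use $P=I$ unless stated otherwise.

### A. A generic and a thin realizable set

Take the modal family with residues $b_1,b_2$. Then
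$$E(x)B=\begin{bmatrix}b_1+x_2(b_2+x_1b_1)\\ b_2+x_1b_1\end{bmatrix},\qquad CE(x)^{-1}=\begin{bmatrix}1-x_1&\ 1-x_2(1-x_1)\end{bmatrix}.$$

First forbid the second entries of $B$ and $C$; this is the support $\mathcal S_1$ of [1]. In the proof of Lemma 4, $t$ is empty and $W$ has dimension one, with
$$Y_1=-\frac{b_2}{b_1},\qquad Y_2=\frac{b_1}{b_1+b_2}.$$
Every controller with $b_1(b_1+b_2)\neq0$ is therefore realizable, as found in [1].

Next forbid the first entry of $B$ and the second entry of $C$. For either $P$, each term in the product of the transformed $C$ and $B$ has a factor in $H_P$. This product equals $CB=b_1+b_2$. Hence $b_1+b_2\in J_P$, and the realizable set is thin.

### B. An example that needs the eigenvector

Consider the companion family
$$A=\begin{bmatrix}0&1\\a_1&a_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}a_3&a_4\end{bmatrix},$$
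and forbid the $(2,1)$ entry of $A$. The only equation is $a_1-a_2x_1-x_1^2=0$, which has no solution in $\mathbb C(a)$. Here $t=x_2$, $y=x_1$, and $W$ has basis $1,y$. The matrix solution is
$$Y=\begin{bmatrix}0&a_1\\1&-a_2\end{bmatrix}.$$
It has no denominators, so every controller in the family is realizable.

For real parameters at which the system is minimal, a real triangular realization exists exactly when the poles are real, that is, when $a_2^2+4a_1\ge0$. Both this region and its complement have interior points. The dichotomy therefore does not extend to real realizations.

## VII. Conclusions and future work

We proved the genericity criterion and the dichotomy of Du and Li for complex realizations of any polynomial family that is minimal at one parameter value. Apart from two textbook facts about changes of coordinates, the proof consists of clearing denominators, writing down multiplication matrices, and taking a common eigenvector. It does not show that the symbolic Gröbner basis specializes, which the theorem does not require, and it does not make the test faster. A test based directly on the graph of the support, and a description of the real realizable sets, are natural next questions.

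## References

[1] Y. Du and J. S. Li, "Connectivity-constrained linear system realization: Feasibility and realizable sets," arXiv:2611.26811, 2026.

[2] Y. Du and J. S. Li, "Realizations of linear systems with prescribed sparsity patterns," arXiv:2603.28754, 2026.

[3] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[4] M. Barakat and M. Lange-Hegermann, "An algorithmic approach to Chevalley's Theorem on images of rational morphisms between affine varieties," arXiv:1911.10411, 2019.

[5] A. Azarang, "A one-line undergraduate proof of Zariski's lemma and Hilbert's nullstellensatz," arXiv:1506.08376, 2015.

[6] P. Gianni, B. Trager, and G. Zacharias, "Gröbner bases and primary decomposition of polynomial ideals," *J. Symbolic Comput.*, vol. 6, pp. 149–167, 1988.

[7] H. Kredel and V. Weispfenning, "Computing dimension and independent sets for polynomial ideals," *J. Symbolic Comput.*, vol. 6, pp. 231–247, 1988.

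[8] D. A. Cox, "Stickelberger and the Eigenvalue Theorem," arXiv:2007.12573, 2020.

[9] B. L. van der Waerden, "Zur Nullstellentheorie der Polynomideale," *Math. Ann.*, vol. 96, pp. 183–208, 1926.

[10] J. Stevens, "Early proofs of Hilbert's Nullstellensatz," arXiv:2309.14024, 2023.

[11] A. Aizenbud, "A short proof of the Nullstellensatz," note, https://www.wisdom.weizmann.ac.il/~aizenr/4Publications/NSS.pdf.

[12] R. E. Kalman, "Mathematical description of linear dynamical systems," *J. SIAM Control, Ser. A*, vol. 1, pp. 152–192, 1963.

[13] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 2nd ed. Springer, 1997.
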